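# Sharp Consistency Thresholds for 0-1 Neural Networks in Prescription

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescriptive neural networks (PNNs) are threshold networks that are trained by mixed-integer programming (MIP) to assign treatments. The consistency theorem of Patil, Hoppe and Mintz restricts their input weights to a finite grid and gives no rate. It also omits the tolerance $\epsilon$ by which the MIP encodes strict inequalities. We remove these three limitations. The MIP solution is consistent for every population if and only if $\epsilon_n=o(\log n/n)$. For a population with discrete and regular continuous covariates, we find the exact constant $\Lambda^*$ such that $\epsilon_n\sim c\log n/n$ gives consistency when $c\Lambda^*<1$ and inconsistency when $c\Lambda^*>1$. At a nondegenerate optimum, the parameters converge at rate $n^{-1/3}+n^{-1}e^{\Lambda^*n\epsilon_n}$. When the second term dominates, we derive a Weibull limit law for the regret. We also show that the original theorem needs a condition on the covariates, and we supply one.

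## 1 Introduction

Treatment policies often have to be learned from modest amounts of observational data. Integer programming is attractive in this setting because it optimizes estimated outcomes directly over small, interpretable models. Patil, Hoppe and Mintz [1] use it to train neural networks with 0-1 activations. Their main theorem asserts that the trained parameters $\hat\theta_n$ approach the set $\Theta^*$ of optimal parameters in probability.

That theorem concerns exact optimization over all networks, as do the standard regret bounds of policy learning. The program passed to the solver has a smaller feasible set, which depends on the sample. In this paper we determine when its solutions are consistent, how fast they converge, and what value they attain when consistency fails.

### 1.1 Problem Description

A linear program cannot express a strict inequality. The formulation of [1] therefore requires each pre-activation, at each training point, to be at most $0$ or at least $\epsilon$. Every first-layer hyperplane must then border a slab that contains no patient. Such slabs become scarce as the sample grows, so additional data can remove all good policies from the feasible set. We ask how quickly $\epsilon=\epsilon_n$ must decrease to prevent this.

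### 1.2 Contributions

Our results hold for every fixed depth, width and number of treatments, and they allow an optimality gap.

Theorem 1 gives a necessary and sufficient condition for consistency under all populations. It does not require the finite grid of [1, Assumption 3], and its case $\epsilon_n=0$ is a corrected form of the theorem of [1]. Section 4.1 shows that a correction is needed.

Theorem 2 finds the critical tolerance of a given population, including its constant, and identifies the limiting value beyond it. Theorem 3 gives rates for the regret and the parameters. It also gives the limit law in a regime where the estimator is consistent but slower than the cube-root rate.

At $\epsilon_n=0$, our rates follow from established methods and we do not claim them as new. To our knowledge, the thresholds, the dependence of the rates on $\epsilon_n$, and the limit law are new.

## 2 Literature Review

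Three streams of work bear on our results: integer programming for learning, the statistical theory of policy learning, and the study of empty regions in random samples.

In the first stream, Toro Icarte et al. [2] train binarized networks by MIP, and [1] introduces continuous weights and a prescriptive objective. Fang, Liu and Pang [3] and Liu et al. [4] develop progressive integer programming for treatment problems with Heaviside objectives. In preference learning, Mohri and Zhong [5] observe that a fixed hard margin on a connected domain prevents a continuous score from changing sign. Our margin is imposed only at the sample points and shrinks with $n$.

In the second stream, Kitagawa and Tetenov [6], Athey and Wager [7], and Zhou, Athey and Wager [8] prove regret bounds of order $n^{-1/2}$. Luedtke and Chambaz [9] obtain faster rates. Kim and Pollard [10] establish cube-root asymptotics, and we use their localization argument. Nguyen, Westerhout and Guo [11] give rates for approximate minimizers of discontinuous sample averages, including 0-1 losses of neural networks. These results assume that the estimator nearly optimizes the sample objective over a deterministic class. Whether the MIP solution does so is the question left to settle.

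In the third stream, the scale $\log n/n$ is classical for maximal spacings [12, 13]. Under point–hyperplane duality, empty slabs correspond to large cells of a hyperplane arrangement. Chenavier and Hemsley [14] and Otto [15] prove Poisson limits for large cells of stationary isotropic tessellations, and these are the closest precedents for our Proposition 8. Its proof follows the clumping viewpoint of Aldous [16] and uses a covariance argument of the type in Newman [17].

## 3 Mixed-Integer Programming Formulation and Guarantees

We observe independent copies $Z_i=(X_i,T_i,Y_i)$, $i\le n$, of $Z=(X,T,Y)$. Covariates lie in a compact set $\mathcal X\subset\mathbb R^d$, and treatments lie in a finite set $\mathcal T$. The outcome is $Y=Y(T)$, where $|Y(t)|\le1$ and larger values are preferred. Nonmeasurable events, if any, are understood in outer probability.

### 3.1 Binary Activations

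The first layer consists of $K$ affine *units* $u(x)=\alpha\cdot x+\beta$. Fix $B\ge1+\max_{\mathcal X}\|x\|_1$. The coefficients of each unit belong to one of two sets:

- *continuous weights:* $\mathcal U=[-1,1]^d\times[-B,B]$;
- *grid weights:* $\mathcal U=\mathcal A^d\times[-B,B]$, with $\mathcal A\subset[-1,1]$ finite.

The later layers have a parameter $\vartheta$ in a bounded set $\mathcal V$. As in [1], the network is taken to be $\mathcal T$-valued. Precisely, we admit only those $\vartheta$ for which exactly one output fires on each first-layer pattern, so that $\vartheta$ defines a map $g_\vartheta:\{0,1\}^K\to\mathcal T$. For $\theta\in\Theta=\mathcal U^K\times\mathcal V$, the policy is
$$s_\theta(x)=g_\vartheta\big(\mathbf 1[u_1(x)>0],\dots,\mathbf 1[u_K(x)>0]\big).$$

Proposition 1 of [1] links a pre-activation $z$ to its output $h\in\{0,1\}$ through
$$z\le Mh,\qquad z\ge\epsilon-(M+\epsilon)(1-h).$$
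For $\epsilon>0$ and large $M$, these constraints say that $h=\mathbf 1[z>0]$ and $z\notin(0,\epsilon)$. We call a unit or network *feasible* if none of its pre-activations at $X_1,\dots,X_n$ lies in $(0,\epsilon_n)$.

For $\epsilon_n=0$ every network is feasible, and we recover the idealized problem analyzed in [1]. That problem uses the activation $\mathbf 1[z\ge0]=1-\mathbf 1[-z>0]$, which reduces to ours by a change of signs.

There are finitely many maps $g_\vartheta$ and finitely many patterns. Hence, for some $\epsilon_0>0$, each map has a representative with no later pre-activation in $(0,\epsilon_0)$. We take deterministic tolerances $\epsilon_n\in[0,\epsilon_0]$. Any $K$ feasible units can then be completed to a feasible network with any of these maps.

### 3.2 Loss Functions for Prescription

**Assumption 1.** For every $t$, $Y(t)$ is independent of $T$ given $X$, and $p_t(X)=\mathbb P(T=t\mid X)>0$.

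These are the causal assumptions of [1]. They identify $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$. Define the value, the regret and the optimal set by
$$V(\theta)=\mathbb E\mu_{s_\theta(X)}(X),\qquad V^*=\sup_\Theta V,\qquad R(\theta)=V^*-V(\theta),\qquad\Theta^*=\{R=0\}.$$
Let $\delta(u,u')$ be the probability that two units have different activations at $X$. If $\theta$ and $\theta'$ use the same map $g$, then
$$|V(\theta)-V(\theta')|\le2\sum_k\delta(u_k,u_k').\tag{1}$$

Given scores $\hat\psi_{it}$, the MIP maximizes $\hat V_n(\theta)=n^{-1}\sum_i\hat\psi_{i,s_\theta(X_i)}$ over feasible networks. Let $\hat\theta_n$ be any feasible network within $\gamma_n\ge 0$ of this maximum, and put $\xi_n=\sup_\Theta|\hat V_n-V|$. Then
$$V(\hat\theta_n)\ge V(\theta)-2\xi_n-\gamma_n\quad\text{for every feasible }\theta.\tag{2}$$

**Assumption 2.** $\xi_n+\gamma_n\to0$ in probability.

To check this, note that the sets $\{s_\theta=t\}$ are Boolean combinations of $K$ halfspaces and so form a VC class. For fixed integrable functions $\chi_t(Z)$, the averages of $\chi_{s_\theta(X)}(Z)$ therefore converge uniformly in $\theta$. For square-integrable $\chi_t$,
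$$\mathbb E\sup_\theta\Big|\frac1n\sum_i\chi_{s_\theta(X_i)}(Z_i)-\mathbb E\chi_{s_\theta(X)}(Z)\Big|\le \frac{C(d,K)}{\sqrt n}\sum_t\|\chi_t\|_2\tag{3}$$
by [18, Theorems 2.4.3, 2.6.7 and 2.14.1].

Thus $\xi_n\to0$ whenever $n^{-1}\sum_{i,t}|\hat\psi_{it}-\psi_t(Z_i)|\to0$ for integrable $\psi_t$ with $\mathbb E[\psi_t\mid X]=\mu_t$. This covers [1, Assumption 4], read as convergence on average over the sample. It also covers doubly robust scores [19] with one misspecified nuisance model.

For rates we use cross-fitting.

**Assumption 3.** The sample is split into a fixed number of folds with sizes of order $n$. On each fold, $\hat\psi_{it}=\hat\psi_t(Z_i)$, where the functions $\hat\psi_t$ are fitted on the other folds and bounded by a constant.

Let $b_n$ be the maximum over folds of $\sum_t\|\mathbb E[\hat\psi_t(Z)\mid X]-\mu_t\|_1$, with the fitted functions held fixed. By (3), $\xi_n\le b_n+O_P(n^{-1/2})$. For doubly robust scores the function inside the norm is $(\hat\mu_t-\mu_t)(1-p_t/\hat p_t)$. In particular, $b_n=0$ when the propensities are known.

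### 3.3 Consistency of Prescriptive Networks

Call $X$ *mixed* if $X=(X',X'')$, where $X''$ takes finitely many values $z_1,\dots,z_m$ and $X'\in\mathbb R^{d'}$ has a density on each stratum $\{X''=z_j\}$. Either part may be absent. For arbitrary laws we also use the set of limits of optimizing sequences,
$$\Theta^\circ=\bigcap_{\eta>0}\overline{\{\theta:R(\theta)\le\eta\}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with continuous or grid weights.*

*(a) If $\epsilon_n=o(\log n/n)$, then for every law of $X$, $R(\hat\theta_n)\to0$ and $\operatorname{dist}(\hat\theta_n,\Theta^\circ)\to0$ in probability. The convergence is almost sure if it is so in Assumption 2.*

*(b) If $X$ is mixed, then $\Theta^*\neq\emptyset$ and (a) holds with $\Theta^*$ in place of $\Theta^\circ$.*

*(c) Suppose that $\mathcal X$ has an interior point, that $\mathcal U$ contains a unit with $\alpha\ne0$, and that some $g_\vartheta$ is a nonconstant function of its first argument alone. If $\epsilon_n$ is not $o(\log n/n)$, there is a randomized trial with a Lipschitz covariate density for which*
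$$\limsup_n\mathbb P\big(\text{every feasible network has regret at least }1/4\big)=1.$$

For a particular population, the critical tolerance depends on how many patients lie near the optimal decision boundaries.

**Assumption 4.** $X$ is mixed, $d'\ge1$, and the stratum densities are bounded. There are continuous functions $\phi_j$ on $\mathbb S^{d'-1}\times\mathbb R$ such that, for all intervals $I$,
$$\mathbb P(X''=z_j,\ e\cdot X'\in I)=\int_I\phi_j(e,\tau)\,d\tau .$$

This holds if the stratum densities are continuous on $\mathbb R^{d'}$. It also holds for uniform laws on balls when $d'\ge2$.

Write a unit as $u(x)=a\cdot x'+w\cdot x''+\beta$. For $a\ne0$ and nonempty $J\subseteq\{1,\dots,m\}$, set
$$e(u)=\frac a{|a|},\qquad\tau_j(u)=-\frac{w\cdot z_j+\beta}{|a|},\qquad\phi_J(u)=\sum_{j\in J}\phi_j(e(u),\tau_j(u)).$$
The number of degrees of freedom available for avoiding the patients in the strata $J$ is
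$$D_J=\begin{cases}d'-1+\operatorname{rank}\{(z_j,1):j\in J\}&\text{for continuous weights},\\1&\text{for grid weights}.\end{cases}$$
Define the *load* of the unit by
$$\Lambda(u)=\max_{J\neq\emptyset}\frac{\phi_J(u)}{|a|D_J},$$
with $\phi_J(u)=\Lambda(u)=0$ when $a=0$. Without discrete covariates, the load is the density of $u(X)$ at zero, divided by $d$ for continuous weights. Finally, let
$$\Lambda(\theta)=\max_k\Lambda(u_k),\qquad\Lambda^*=\inf_{\Theta^*}\Lambda(\theta),\qquad V_c=\sup\{V(\theta):c\Lambda(\theta)\le1\}.$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $0\le c<\infty$.*

*(a) If $n\epsilon_n/\log n\to c$ and $c\Lambda^*<1$, then $\operatorname{dist}(\hat\theta_n,\Theta^*)\to0$ in probability. Moreover, for every $\lambda\in(c\Lambda^*,1)$,*
$$R(\hat\theta_n)\le2\xi_n+\gamma_n+O_P(n^{\lambda-1}).$$

*(b) If $\liminf n\epsilon_n/\log n\ge c$ and $c\Lambda^*>1$, then $V_c<V^*$ and $V(\hat\theta_n)\le V_c+o_P(1)$.*

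*(c) If $n\epsilon_n/\log n\to c>0$ and the nonincreasing function $c'\mapsto V_{c'}$ is continuous at $c$, then $V(\hat\theta_n)\to V_c$ in probability.*

By (b), every fixed positive tolerance gives an inconsistent policy when $\Lambda^*>0$. By (a), the usual $n^{-1/2}$ regret bound survives when $c\Lambda^*<1/2$, provided Assumption 3 holds and $b_n+\gamma_n=O_P(n^{-1/2})$.

### 3.4 Rates of Convergence

For exact rates we need local coordinates near hyperplanes $H_1,\dots,H_K$. For each $k$, choose a coordinate $x_{(k)}$ in which the normal of $H_k$ has largest absolute value. Let $y$ list the other coordinates, put $\tilde y=(y,1)$, and define
$$\ell_{k,v}(x)=x_{(k)}+v\cdot\tilde y,\qquad v\in\mathbb R^d.$$
Then $H_k=\{\ell_{k,v_k^*}=0\}$ for a unique $v_k^*$. Let $\rho_k(v)$ be the density of $\ell_{k,v}(X)$ at zero. For $\mathbf v=(v_1,\dots,v_K)$, let $\bar R(\mathbf v)$ be the least regret of a network whose first-layer zero sets are the $\{\ell_{k,v_k}=0\}$, in any order.

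**Assumption 5.** The weights are continuous, $X$ has a density $f$, and the following hold.

1. All optimal networks give the same policy $s^*$ almost surely. Their first-layer zero sets are the same distinct hyperplanes $H_1,\dots,H_K$, up to order.
2. Each $\rho_k(\cdot)$ is Lipschitz near $v_k^*$, $\rho_k:=\rho_k(v_k^*)>0$, and $f$ is continuous at almost every point of $H_k$.
3. $\bar R(\mathbf v^*+\mathbf h)=Q(\mathbf h)+o(|\mathbf h|^2)$ for a positive definite quadratic form $Q$.

This is a nondegeneracy condition of the kind used in [10]. It does not require the parameters themselves to be identified.

Order the hyperplanes so that $\rho_1=\max_k\rho_k$. Optimal units are multiples $\sigma\ell_{k,v_k^*}$ with $0<|\sigma|\le1$, and they can be rescaled to $|\sigma|=1$. Hence $\Lambda^*=\rho_1/d$. Let $f_k(y)$ be the value of $f$ at the point of $H_k$ with remaining coordinates $y$, and put
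$$\kappa_k=\frac1{d!}\int|\det(\tilde y_1,\dots,\tilde y_d)|\prod_{i=1}^df_k(y_i)\,dy_i,\qquad Q_1(h_1)=\min_{h_2,\dots,h_K}Q(h_1,\dots,h_K).$$
Each $\kappa_k$ is positive, and $\kappa_k=\rho_k$ when $d=1$.

**Theorem 3.** *Let Assumptions 1 and 3–5 hold, and let $n\epsilon_n/\log n\to c$ with $c\Lambda^*<1$. Put $r_n=n^{-1}e^{\Lambda^*n\epsilon_n}$.*

*(a) We have*
$$R(\hat\theta_n)+\operatorname{dist}(\hat\theta_n,\Theta^*)^2=O_P\big(n^{-2/3}+r_n^2+b_n+\gamma_n\big).$$

*(b) Suppose also that $n^{1/3}r_n\to\infty$, $b_n+\gamma_n=o_P(r_n^2)$, and $\rho_1>\rho_k$ for all $k\ge2$. Then for every $x>0$,*
$$\mathbb P\big(R(\hat\theta_n)>xr_n^2\big)\longrightarrow\exp\big(-\kappa_1\operatorname{vol}\{Q_1\le1\}\,x^{d/2}\big).$$
*Moreover, both $\operatorname{dist}(\hat\theta_n,\Theta^*)/r_n$ and its reciprocal are $O_P(1)$.*

### 3.5 Structure of the Feasible Set

The theorems rest on five intermediate results, whose full proofs appear in the appendix. The first is deterministic and involves the relaxed load constraints
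$$c\,\phi_J(u)\le D_J|a|+\eta\quad\text{for all nonempty }J.\tag{4}$$

**Proposition 4.** *Let $X$ be mixed. Every sequence $\theta_l\in\Theta$ has a subsequence along which there are $\theta_l'\in\Theta$ with $|\theta_l'-\theta_l|\to0$ and $V(\theta'_l)=\lim_iV(\theta_i)$ for all $l$. Suppose also that Assumption 4 holds, $c>0$, and the units of $\theta_l$ satisfy (4) with $\eta=\eta_l\to0$. Then we can arrange that $c\Lambda(\theta_l')\le1$.*

This replaces the semicontinuity argument of [1]. The delicate case is a unit whose weights on the continuous covariates tend to zero. The next two results produce feasible units.

**Proposition 5.** *Let $\epsilon_n=o(\log n/n)$, $u\in\mathcal U$ and $\eta>0$. Under any law of $X$, almost surely for all large $n$, some feasible $u'\in\mathcal U$ has $\delta(u,u')\le\eta$.*

**Proposition 6.** *Let Assumption 4 hold, $n\epsilon_n/\log n\to c<\infty$, and $c\Lambda(u)<\lambda<1$. With probability tending to one, some feasible $u'\in\mathcal U$ has $\delta(u,u')\le C_un^{\lambda-1}$.*

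The first proof moves only the bias. The second perturbs the unit at random and bounds a second moment, in which each set of strata contributes one term. A union bound shows that the resulting condition is sharp.

**Proposition 7.** *Let Assumption 4 hold, $\liminf n\epsilon_n/\log n\ge c>0$, and $\eta>0$. With probability tending to one, every feasible unit satisfies (4).*

The last result describes the feasible hyperplanes at their natural scale. Let $F_k$ be the set of $v$ for which the slab $\{0<\ell_{k,v}<\epsilon_n\}$ contains no sample point.

**Proposition 8.** *Let Assumptions 4 and 5 hold, and let $n\epsilon_n/\log n\to c$ with $0<c\rho_k<d$. Put $r_{n,k}=n^{-1}e^{n\epsilon_n\rho_k/d}$. For every solid ellipsoid $E\subset\mathbb R^d$ and all deterministic $v_n=v_k^*+o(1/\log n)$,*
$$\mathbb P\big(F_k\cap(v_n+r_{n,k}E)=\emptyset\big)\longrightarrow e^{-\kappa_k\operatorname{vol}E}.$$

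The set $F_k$ is a union of polyhedra. We count these by their lowest vertices and then show that separated cubes meet $F_k$ almost independently.

## 4 Worked Examples on Prescriptive Problems

Both examples have $K=1$, $\mathcal T=\{0,1\}$, all four maps $g$, and $\gamma_n=0$. Treatments are assigned by a fair coin, and we use doubly robust scores with the true nuisance functions.

### 4.1 Covariates with Atoms

Take $\epsilon_n=0$, $d=1$, $\mathcal A=\{1\}$ and the activation $\mathbf 1[x\ge b]$ of [1]. With probability $1/4$ each, let $X$ be $0$, uniform on $(0,1)$, $2$, or $3$. Let $Y(0)=0$, and let $Y(1)$ equal $-1,1,-1,1$ in these four groups. The scores then equal the potential outcomes, and Assumptions 1–4 of [1] hold.

The rule "treat if $x\ge b$" has value $(1-b)/4$ for $b\in(0,1]$, value $1/4$ for $b\in(2,3]$, and value $0$ otherwise. Constant and complementary rules have nonpositive value. So $\Theta^*$ is nonempty and its members have $b\in(2,3]$.

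Let $N_1,\dots,N_4$ be the group counts. Optimal networks have $n\hat V_n=N_4$, while a threshold just above zero has $n\hat V_n=N_2-N_3+N_4$. Hence $\hat\theta_n\notin\Theta^*$ whenever $N_2>N_3$, an event whose probability tends to $1/2$. Since $R(\hat\theta_n)\to0$, on this event the trained threshold lies in $(0,1]$, up to a vanishing probability. Therefore
$$\liminf_n\mathbb P\big(\operatorname{dist}(\hat\theta_n,\Theta^*)\ge1\big)\ge1/2$$
for every choice of empirical maximizer.

The theorem of [1] thus fails as stated. The cause is that the loss is not lower semicontinuous at $b=0$.

### 4.2 Covariates on a Disc

Let $X$ be uniform on the unit disc, with $Y(0)=0$ and $Y(1)$ equal to the first coordinate of $X$. Use continuous weights. The optimal rule treats when $x_1>0$, and direct integration gives
$$V^*=\frac2{3\pi},\qquad\rho_1=\frac2\pi,\qquad\Lambda^*=\frac1\pi,\qquad\kappa_1=\frac4{3\pi^2},\qquad Q(v)=\frac{v_1^2/3+v_2^2}\pi.$$

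Consider a chord with unit normal $e$ and half-length $\omega$. The better rule defined by this chord has value $|e_1|\omega^3V^*$, and its least load is $\omega\|e\|_\infty/\pi$. Maximizing subject to $\omega\|e\|_\infty\le\pi/c$ gives $V_c$, which is continuous in $c$. For $\epsilon_n=c\log n/n$, Theorems 2 and 3 yield the following.

| Range of $c$ | Behavior of the MIP solution |
|---|---|
| $0\le c\le2\pi/3$ | $R(\hat\theta_n)=O_P(n^{-2/3})$ |
| $2\pi/3<c<\pi$ | $n^{2-2c/\pi}R(\hat\theta_n)$ is asymptotically exponential with mean $\sqrt3/4$ |
| $\pi\le c\le\sqrt2\pi$ | $V(\hat\theta_n)/V^*\to\pi/c$ |
| $c\ge\sqrt2\pi$ | $V(\hat\theta_n)/V^*\to2\pi^3/c^3$ |

## 5 Managerial Implications

The following conclusions are asymptotic and assume that the constraints are enforced exactly.

1. **The tolerance should depend on the sample size.** With weights bounded by one, $\epsilon_n=1/n$ gives consistency for every population. It also preserves the cube-root rate in Theorem 3.

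2. **A fine grid does not replace continuous weights.** Suppose all covariates are continuous and a fixed grid contains an optimal network. Because $D_J$ falls from $d$ to $1$, the grid still reduces the critical tolerance by a factor of at least $d$.

3. **A large tolerance can make an irrelevant feature appear useful.** On the disc with $c>\pi$, Proposition 7 limits feasible rules that ignore $x_2$ to the value $(\pi/c)^3V^*+o_P(1)$. This is less than $V_c$. The trained rule therefore uses $x_2$ with probability tending to one, although $x_2$ has no effect on outcomes.

## 6 Conclusions

The consistency of MIP-trained prescriptive networks is governed by the scale $\log n/n$ of the tolerance. The load of the optimal networks determines the critical constant and, at a nondegenerate optimum, the rate below it. We have not treated growing architectures, regularized objectives, or the at most countably many constants at which $V_c$ jumps.

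## Appendix A Proofs

Write $P$ for the law of $X$, and call a set *empty* if it contains no sample point. Constants do not depend on $n$. For bounded $G\subset\mathbb R^{k-1}$, nonzero $\Delta\in\mathbb R^k$ and $t>0$, we use
$$\operatorname{vol}\{y\in G:|\Delta\cdot(y,1)|\le t\}\le C_G\,t/|\Delta|,\tag{5}$$
where $\mathbb R^0$ has volume one. To see this, take $|\Delta|=1$. Either the first $k-1$ coordinates of $\Delta$ have norm bounded below, so that the set lies in a strip of width $O(t)$, or $|\Delta\cdot(y,1)|\ge1/2$ on $G$.

### A.1 Proof of Proposition 4

Pass to a subsequence along which the map $g$ is constant and each unit converges. We keep the later layers of $\theta_l$. By (1), it suffices to replace each sequence $u_l=(a_l,w_l,\beta_l)\to u=(a,w,\beta)$ by units $u_l'\in\mathcal U$ with three properties: $|u_l'-u_l|\to0$, $\delta(u_l,u_l')\to0$, and the activation of $u_l'$ at $X$ is almost surely the same for all large $l$.

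If $a\ne0$, take $u_l'=u$. Since $P(u=0)=0$, we have $\delta(u_l,u)\to0$. The constraints (4), when imposed, give $c\Lambda(u)\le1$ by continuity.

If $a_l=0$ infinitely often, those activations depend only on the stratum. They are constant along a further subsequence, and we take $u_l'=u_l$, which has zero load. These two cases cover grid weights.

In the remaining case $0\ne a_l\to0$. We may assume $e(u_l)\to e$ and $\tau_j(u_l)\to\tau_j\in[-\infty,\infty]$. Let $J_0$ index the finite limits. The range of the linear map $(w,\beta)\mapsto(w\cdot z_j+\beta)_{j\in J_0}$ contains $(\tau_j(u_l))_{j\in J_0}$, and hence contains its limit. So there are $(\bar w_l,\bar\beta_l)\to0$ with
$$\bar w_l\cdot z_j+\bar\beta_l=\tau_j(u_l)-\tau_j\qquad(j\in J_0).$$

The unit $(|a_l|e,\ w_l+|a_l|\bar w_l,\ \beta_l+|a_l|\bar\beta_l)$ has direction $e$ and offsets exactly $\tau_j$ on $J_0$. Its other offsets have the same infinite limits as those of $u_l$. Divide it by the least factor at least one that puts it in $\mathcal U$, and call the result $u_l'$. This factor tends to one.

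For large $l$, the activation of $u_l'$ on stratum $j$ is $\mathbf 1[e\cdot x'>\tau_j]$, which is the almost sure limit of the activations of $u_l$. Also $\phi_J(u_l')=\lim_i\phi_J(u_i)$ for large $l$. Under (4) this limit is zero, so $\Lambda(u_l')=0$. ∎

### A.2 Proof of Proposition 5

Increasing the tolerance only removes feasible units, so assume $\epsilon_n\ge1/n$. If $\beta\le1-B$, then $u\le0$ on $\mathcal X$ and $u$ is feasible.

Otherwise choose $h\in(0,1]$ with $P(0<u\le h)\le\eta$, and put $L=\lfloor h/\epsilon_n\rfloor=n^{1-o(1)}$. The units $u-i\epsilon_n$, $0\le i<L$, belong to $\mathcal U$ and are within $\eta$ of $u$ in $\delta$. Their slabs $\{i\epsilon_n<u<(i+1)\epsilon_n\}$ are disjoint, so at least $L/2$ of them have mass at most $2/L$. For large $n$, each of these is empty with probability at least $e^{-4n/L}=n^{-o(1)}$.

Multinomial counts are negatively associated [20]. The probability that all these slabs are occupied is therefore at most the product of the individual probabilities, which is at most $\exp(-n^{1-o(1)})$. The Borel–Cantelli lemma completes the proof. ∎

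### A.3 Proof of Proposition 6

If $a=0$, then $u(X)$ takes finitely many values and $u$ is feasible for large $n$. Otherwise assume $a_1\ne0$, and put $r=n^{\lambda-1}$.

Define a random unit $U$, independent of the data. For continuous weights, add independent uniform variables on $[-r,r]$ to all coefficients of $u$ except $a_1$. For grid weights, move only $\beta$, by a uniform amount in $[0,r]$, in a fixed direction that keeps it in $[-B,B]$.

Let $S(U)=\{0<U<(1+r)\epsilon_n\}$. If $S(U)$ is empty, then $U/(1+r)$ in the first case, or $U$ in the second, is a feasible member of $\mathcal U$. The bounded densities give $\delta(u,U)=O(r)$. It thus suffices to show that
$$W=\mathbb E_U\left[\frac{\mathbf 1[S(U)\text{ is empty}]}{(1-P(S(U)))^n}\right]$$
is positive with probability tending to one.

Clearly $\mathbb EW=1$. Let $U'$ be an independent copy of $U$. Write $\pi,\pi',\omega$ for the masses of $S(U)$, $S(U')$ and their intersection. All three are $O(\epsilon_n)$, and $n\epsilon_n^2\to0$, so
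$$\mathbb EW^2=\mathbb E\left(\frac{1-\pi-\pi'+\omega}{(1-\pi)(1-\pi')}\right)^n\le(1+o(1))\,\mathbb Ee^{n\omega}.$$

Let $\omega_j$ be the contribution of stratum $j$ to $\omega$. By continuity of $\phi_j$, uniformly in $U$ and $U'$,
$$n\omega_j\le\big(c\,\phi_{\{j\}}(u)/|a|+o(1)\big)\log n.$$
On this stratum, $U-U'$ is an affine function of $x_2',\dots,x_{d'}'$, with a coefficient vector $\Delta_j\in\mathbb R^{d'}$. On the intersection of the slabs, $|U-U'|\le2\epsilon_n$. Integrating first over $x_1'$ and using (5) gives $\omega_j\le C\epsilon_n^2/|\Delta_j|$.

Put $h=(\log n)^3/n$. Strata with $|\Delta_j|>h$ then contribute $o(1)$ to $n\omega$. For nonempty $J$, the linear map from the perturbed coefficients to $(\Delta_j)_{j\in J}$ has rank $D_J$. In those coefficients, $(U-U')/r$ has a bounded density with bounded support. Hence
$$\mathbb P\big(|\Delta_j|\le h\text{ for all }j\in J\big)=O\big((h/r)^{D_J}\big)\le n^{-\lambda D_J+o(1)}.$$
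Splitting according to the set $\{j:|\Delta_j|\le h\}$, we obtain
$$\mathbb Ee^{n\omega}\le1+o(1)+\sum_{J\neq\emptyset}n^{c\phi_J(u)/|a|-\lambda D_J+o(1)}=1+o(1),$$
because $c\Lambda(u)<\lambda$. Thus $\operatorname{Var}W\to0$, and Chebyshev's inequality applies. ∎

### A.4 Proof of Proposition 7

Suppose $u$ violates (4) for a set $J$. Then $a\neq0$. Deleting strata with $\phi_{\{j\}}(u)=0$ preserves the violation, since $D_J$ cannot increase. We may thus fix $J$ and assume $|\tau_j(u)|\le\max_{\mathcal X}|x'|$ for $j\in J$.

The number $\phi_J(u)$ lies between $\eta/c$ and a constant, and $|a|\le\sqrt d$. With $\eta'=\eta/(2\sqrt d)$, it follows that for large $n$, uniformly over such units,
$$\frac{\epsilon_n}{|a|}\ge\frac{(D_J+\eta')\log n}{n\,\phi_J(u)}.\tag{6}$$

Consider the vectors $(e(u),(\tau_j(u))_{j\in J})$ of these units. For continuous weights, they lie in the product of $\mathbb S^{d'-1}$ and a bounded subset of a linear space of dimension $\operatorname{rank}\{(z_j,1):j\in J\}$. For grid weights, they lie in finitely many bounded segments. In either case we can choose among them a $1/n$-net of size $O(n^{D_J})$.

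For a net point $(e^\circ,\tau^\circ)$, with corresponding value $\phi_J^\circ$, define
$$S^\circ=\bigcup_{j\in J}\Big\{x''=z_j,\ \ \frac Cn<e^\circ\cdot x'-\tau_j^\circ<\frac{(D_J+\eta'/2)\log n}{n\,\phi_J^\circ}\Big\},$$
where $C=1+\max_{\mathcal X}|x'|$. By uniform continuity of the $\phi_j$, uniformly over the net,
$$nP(S^\circ)=(D_J+\eta'/2+o(1))\log n.$$
So, with probability tending to one, no $S^\circ$ is empty.

For the net point nearest to a violating unit, $\phi_J^\circ=(1+o(1))\phi_J(u)$. By (6), $S^\circ\cap\mathcal X\subseteq\{0<u<\epsilon_n\}$ for large $n$, so $u$ is infeasible. A union over the finitely many $J$ finishes the proof. ∎

### A.5 Proof of Proposition 8

Drop the index $k$. Write $\epsilon=\epsilon_n$, $r=r_{n,k}$, $S(v)=\{0<\ell_v<\epsilon\}$ and
$$q=e^{-n\epsilon\rho}=(nr)^{-d}.$$
Both $q$ and $r$ decay polynomially in $n$. The event in the statement is increasing in the sample. It therefore suffices to prove the limit for Poisson samples of intensity $NP$, with $N=n\pm n^{2/3}$.

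All points $v$ below are within $O(r)$ of $v_n$. The Lipschitz condition gives $NP(S(v))=n\epsilon\rho+o(1)$, so $\mathbb P(v\in F)=(1+o(1))q$ uniformly.

**Step 1: two covering bounds.** If $|v-v^\circ|=O(1/n)$, then on $\mathcal X$ the slab $S(v)$ contains $\{C/n<\ell_{v^\circ}<\epsilon-C/n\}$. This trimmed slab differs from $S(v^\circ)$ by mass $O(1/n)$. Consequently:

(i) A set covered by $L$ cubes of side $1/n$ meets $F$ with probability $O(Lq)$.

Put $c_1=1/\sup_{\mathcal X}|\tilde y|\le1$. By dominated convergence, $\rho=\int f_k$. So $H$ contains a point at which $f$ is continuous and positive, and $f\ge c_0>0$ near that point. Above each $y$ in a small ball $G$, the slabs $S(v)$ and $S(v')$ are intervals of length $\epsilon$ in this neighborhood, offset by $|(v-v')\cdot\tilde y|$. If $|v-v'|\ge c_1\epsilon/2$, compactness of the unit sphere gives
$$P(S(v')\setminus S(v))\ge c_0\int_G\min\{\epsilon,|(v-v')\cdot\tilde y|\}\,dy\ge c_2\epsilon$$
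for some $c_2>0$. Applying this to pairs of trimmed slabs yields, for some $c_3>0$:

(ii) Suppose $G_1$ and $G_2$ are each covered by $(\log n)^{O(1)}$ cubes of side $1/n$. The probability that there are $v\in F\cap G_1$ and $v'\in F\cap G_2$ with $|v-v'|\ge c_1\epsilon$ is $O(qn^{-c_3})$.

**Step 2: one cube.** Let $\Gamma$ be a closed cube of side $h=(\log n)^2/n$. We claim that, uniformly,
$$\mathbb P(F\cap\Gamma\ne\emptyset)=(\kappa+o(1))(nh)^dq.\tag{7}$$

Choosing either $\ell_v(X_i)\le0$ or $\ell_v(X_i)\ge\epsilon$ for each $i$ splits $F$ into closed convex polyhedra. Distinct polyhedra are at distance at least $c_1\epsilon$.

Fix a nonzero $e\in\mathbb R^d$. Almost surely, for every set $I$ of $d$ sample points, the $\tilde y_i$, $i\in I$, form a basis and $e=\sum_{i\in I}\nu_i\tilde y_i$ with all $\nu_i\ne0$. Define $v_I$ by
$$\ell_{v_I}(X_i)=\epsilon\,\mathbf 1[\nu_i>0]\qquad(i\in I).$$
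Almost surely these points are distinct.

If $v_I\in F$, it uniquely minimizes $e\cdot v$ on its polyhedron. Indeed, on that polyhedron
$$e\cdot(v-v_I)=\sum_{i\in I}\nu_i\big(\ell_v(X_i)-\ell_{v_I}(X_i)\big)$$
is a sum of nonnegative terms, which all vanish only at $v_I$. Conversely, consider a minimizer on a bounded polyhedron. By linear programming duality, $e$ is a nonnegative combination of at most $d$ active inward normals. Since no $\nu_i$ vanishes, exactly $d$ are needed, and the minimizer is some $v_I$.

Let $W$ count the sets $I$ with $v_I\in F\cap\Gamma$. The multivariate Mecke formula [21, Theorem 4.4] gives
$$\mathbb EW=\frac{N^d}{d!}\int\mathbf 1[v_I\in\Gamma]\,e^{-NP(S(v_I))}\prod_{i=1}^dP(dx_i).$$
For fixed $y_1,\dots,y_d$, change variables from the $d$ distinguished coordinates to $v=v_I$. The Jacobian is $|\det(\tilde y_1,\dots,\tilde y_d)|$, so
$$\mathbb EW=\frac{N^d}{d!}\int_\Gamma e^{-NP(S(v))}\int|\det(\tilde y_1,\dots,\tilde y_d)|\prod_if\big(\epsilon\mathbf 1[\nu_i>0]-v\cdot\tilde y_i,\ y_i\big)\,dy_i\,dv.$$
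By dominated convergence, $\mathbb EW=(\kappa+o(1))(nh)^dq$.

If $F$ meets $\Gamma$ but misses its boundary, then $\Gamma$ contains a whole polyhedron and $W\ge1$. By (i), the boundary is met with probability $O((nh)^{d-1}q)$. This proves the upper bound in (7).

For the lower bound, let $W'$ count those $v_I\in F\cap\Gamma$ for which no point of $F\cap\Gamma$ is at distance $c_1\epsilon$ or more from $v_I$. Distinct $v_I\in F$ lie in distinct polyhedra, so $W'\le\mathbf 1[F\cap\Gamma\ne\emptyset]$. Adding points only shrinks $F$. The Mecke formula and (ii), with $G_1=\{v_I\}$ and $G_2=\Gamma$, therefore give $\mathbb E(W-W')=O((nh)^dqn^{-c_3})$. This proves (7).

**Step 3: many cubes.** From a lattice of spacing $h+\epsilon$, take all cubes $\Gamma_1,\dots,\Gamma_L$ of side $h$ contained in $v_n+rE$. Since $1/n\ll\epsilon\ll h\ll r$, we have $L\sim(r/h)^d\operatorname{vol}E$. The rest of $v_n+rE$ is covered by $o(1/q)$ cubes of side $1/n$, so by (i) it meets $F$ with probability $o(1)$.

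Let $A_i=\{F\cap\Gamma_i\neq\emptyset\}$. By (7), $\sum_i\mathbb P(A_i)\to\kappa\operatorname{vol}E$ and $\max_i\mathbb P(A_i)\to0$.

Put $U_j=\max_{i<j}\mathbf 1_{A_i}$. The variables $U_j$, $\sum_{i<j}\mathbf 1_{A_i}-U_j$ and $\mathbf 1_{A_j}$ are decreasing functions of the Poisson process. Such functions are nonnegatively correlated by the Harris–FKG inequality [21, Theorem 20.4]. Thus
$$0\le\operatorname{Cov}(U_j,\mathbf 1_{A_j})\le\sum_{i<j}\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_j}),$$
and induction on $j$ gives
$$0\le\mathbb P\Big(\bigcap_iA_i^c\Big)-\prod_i(1-\mathbb P(A_i))\le\sum_{i<j}\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_j}).\tag{8}$$

There are at most $q^{-1}(\log n)^{O(1)}$ pairs whose centers are within $(\log n)^5/n$. The cubes are $\epsilon$-separated, so by (ii) these pairs contribute $o(1)$ to (8).

For the other pairs, note that $A_i$ depends only on the points in $\Sigma_i=\{|\ell_{o_i}|\le Ch\}$, where $o_i$ is the center of $\Gamma_i$. By (5),
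$$NP(\Sigma_i\cap\Sigma_j)\le Cnh^2/|o_i-o_j|=O(1/\log n).$$
Ignoring the points in $\Sigma_i\cap\Sigma_j$ enlarges $A_i$ and $A_j$ to independent events $A_i'$ and $A_j'$. These satisfy $\mathbb P(A_i)\ge e^{-NP(\Sigma_i\cap\Sigma_j)}\mathbb P(A_i')$, and likewise for $j$. The covariance is therefore $o(1)\mathbb P(A_i)\mathbb P(A_j)$, uniformly.

So the right side of (8) tends to zero, while the product tends to $e^{-\kappa\operatorname{vol}E}$. ∎

### A.6 Proof of Theorem 1

(a) Given $\eta>0$, choose $\theta$ with $R(\theta)\le\eta$ and apply Proposition 5 to its units. By (1) and (2), almost surely for all large $n$,
$$R(\hat\theta_n)\le(2K+1)\eta+2\xi_n+\gamma_n.$$
Thus the regret converges to zero. Since $\Theta$ is bounded, every sequence with vanishing regret approaches $\Theta^\circ$.

(b) Apply Proposition 4 to any sequence with vanishing regret. It shows that $\Theta^*\neq\emptyset$ and that a subsequence approaches $\Theta^*$. Hence
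$$\sup\{\operatorname{dist}(\theta,\Theta^*):R(\theta)\le\eta\}\to0\quad\text{as }\eta\to0,\tag{9}$$
and the claim follows from (a).

(c) Work along a subsequence with $n\epsilon_n/\log n\ge c>0$. Choose an interior point $x_0$ of $\mathcal X$. By hypothesis, some network policy $s^*$ assigns two different treatments on the two sides of a hyperplane through $x_0$.

Let $X=x_0+\sigma X_0$, where $X_0$ has density proportional to $(1-|x|)_+$ and $\sigma>0$ is small. Assign $T$ uniformly and independently, and put $Y(t)=\mathbf 1[t=s^*(X)]$. Then $V^*=1$, and every constant policy has value at most $1/2$.

All unit projections of $X_0$ have the same continuous density $\phi_0$, which is positive on $(-1,1)$. Apply Proposition 7 with $\eta=1$. With probability tending to one, every feasible unit with $a\neq0$ satisfies
$$\phi_0\big((\tau_1(u)-e(u)\cdot x_0)/\sigma\big)\le\sigma(d^{3/2}+1)/c.$$
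For small $\sigma$, this forces one side of its hyperplane to have mass at most $1/(4K)$. Every feasible policy is then constant on a set of mass at least $3/4$, so its value is at most $3/4$. ∎

### A.7 Proof of Theorem 2

Suppose $n\epsilon_n/\log n\to c$ and $c\Lambda(\theta)<\lambda<1$. Proposition 6, (1) and (2) give
$$V(\hat\theta_n)\ge V(\theta)-2\xi_n-\gamma_n-O_P(n^{\lambda-1}).\tag{10}$$
Choosing $\theta\in\Theta^*$ and using (9) proves (a).

Now suppose $\liminf n\epsilon_n/\log n\ge c>0$. Let $V_{c,\eta}\ge V_c$ be the supremum of $V$ over networks whose units satisfy (4). By Proposition 7, $V(\hat\theta_n)\le V_{c,\eta}$ with probability tending to one.

Apply Proposition 4 to near-maximizers for a sequence $\eta_l\downarrow0$. It shows that $V_{c,\eta}\downarrow V_c$ and that the supremum defining $V_c$ is attained. Thus $V(\hat\theta_n)\le V_c+o_P(1)$. If $c\Lambda^*>1$, a network attaining $V_c$ cannot belong to $\Theta^*$, so $V_c<V^*$. This proves (b).

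For $c'>c$, every network with $c'\Lambda(\theta)\le1$ has $c\Lambda(\theta)<1$. Hence (10) gives $V(\hat\theta_n)\ge V_{c'}-o_P(1)$. Letting $c'\downarrow c$ proves (c). ∎

### A.8 Proof of Theorem 3

**Step 1: networks with small regret.** We claim that if $R(\theta)$ is small enough, then the units of $\theta$ are, in some order, $\sigma_k\ell_{k,v_k}$ with $0<|\sigma_k|\le1$ and $\mathbf v$ near $\mathbf v^*$. We also claim that replacing $\mathbf v$ by $\mathbf v^*$ gives a member of $\Theta^*$.

Take any sequence with vanishing regret. Replace zero units by the constant $-1$, and normalize each coefficient vector to length one. This preserves the policies. Along a subsequence, $g$ is constant and the units converge to nonzero affine functions. Their zero sets are $P$-null, so the limit network is optimal by (1). Its hyperplanes are therefore $H_1,\dots,H_K$. For late terms of the subsequence, replacing $\mathbf v$ by $\mathbf v^*$ gives exactly the policy of this limit. This proves both claims.

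Since $R(\theta)\ge\bar R(\mathbf v)$, Assumption 5 now gives
$$\operatorname{dist}(\theta,\Theta^*)\le|\mathbf v-\mathbf v^*|\le C\sqrt{R(\theta)}.\tag{11}$$
The bound between the outer terms extends to all of the bounded set $\Theta$ after enlarging $C$.

There are finitely many optimal policies, all equal to $s^*$ off one null set. So all networks with $R(\theta)\le\zeta$ agree with $s^*$ outside this null set and
$$E_\zeta=\{x:\min_k|\ell_{k,v_k^*}(x)|\le C\sqrt\zeta\},\qquad P(E_\zeta)=O(\sqrt\zeta).$$

**Step 2: sampling error.** Fix $\theta^*\in\Theta^*$. Let $G_n(\theta)$ be $\hat V_n(\theta)-\hat V_n(\theta^*)$, with the contribution of each fold centered conditionally on its fitted scores. Then
$$|\hat V_n(\theta)-\hat V_n(\theta^*)+R(\theta)-G_n(\theta)|\le b_n.$$
Apply (3) on each fold with $\chi_t=(\hat\psi_t-\hat\psi_{s^*})\mathbf 1_{E_\zeta}$. This gives
$$\mathbb E\sup_{R(\theta)\le\zeta}|G_n(\theta)|\le Cn^{-1/2}\zeta^{1/4}.$$

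Fix $\eta\in(0,1)$ and put $\zeta=xn^{-2/3}$. Use Markov's inequality on $\{R\le\zeta\}$ and on each shell $\{2^{i-1}\zeta<R\le2^i\zeta\}$. We get
$$\mathbb P\Big(\sup_\theta\big(|G_n(\theta)|-\eta R(\theta)\big)>\eta\zeta\Big)\le\sum_{i\ge0}\frac{Cn^{-1/2}(2^i\zeta)^{1/4}}{\eta2^{i-1}\zeta}=O(\eta^{-1}x^{-3/4}).$$
Let $\underline R_n$ be the infimum of $R$ over feasible networks. Comparing $\hat\theta_n$ with each feasible network yields
$$\underline R_n\le R(\hat\theta_n)\le\frac{1+\eta}{1-\eta}\,\underline R_n+O_P(n^{-2/3}+b_n+\gamma_n).\tag{12}$$

**Step 3: from empty slabs to networks.** Put $\iota_n=(\log n)^{-2}$. Define $F_k'$ like $F_k$, but with tolerance $\epsilon_n'=(1+\iota_n)\epsilon_n$. This changes $r_{n,k}$ by a factor $1+o(1)$, so Proposition 8 gives the same limits for $F_k'$.

If $v_k\in F_k'$ and $|v_k-v_k^*|\le\iota_n$, then for large $n$ both
$$\frac{\ell_{k,v_k}}{1+\iota_n}\qquad\text{and}\qquad\frac{\epsilon_n'-\ell_{k,v_k}}{1+\iota_n}$$
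are feasible members of $\mathcal U$. They realize both orientations of the hyperplane, up to mass $O(\epsilon_n)$. When this holds for all $k$, (1) gives
$$\underline R_n\le\bar R(\mathbf v)+O(\epsilon_n).\tag{13}$$
Conversely, suppose $\sigma\ell_{1,v}$ is feasible and $0<|\sigma|\le1$. Then, according to the sign of $\sigma$,
$$v\in F_1\quad\text{or}\quad v+(0,\dots,0,\epsilon_n)\in F_1.\tag{14}$$

**Step 4: part (a).** If $c>0$, Proposition 8 puts a point of each $F_k'$ within $O_P(r_{n,k})$ of $v_k^*$, and $r_{n,k}\le r_n$. By (13), $\underline R_n=O_P(r_n^2+\log n/n)$.

If $c=0$, enlarge the tolerance to $\log n/(2\Lambda^*n)$. This can only increase $\underline R_n$, and the preceding bound gives $\underline R_n=O_P(\log n/n)$. In both cases (11) and (12) prove (a).

**Step 5: part (b).** Here $c>0$, $\epsilon_n=o(r_n^2)$, and $r_{n,k}=o(r_n)$ for $k\ge2$. Fix $0<x_-<x<x_+$.

If $\underline R_n\le xr_n^2$, then Step 1, the expansion of $\bar R$ and (14) show that, for large $n$, $F_1$ meets $v_1^*+r_n\{Q_1\le x_+\}$.

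In the other direction, suppose $v_1^*+r_nh_1\in F_1'$ with $Q_1(h_1)\le x_-$. The vector $(h_2,\dots,h_K)$ attaining $Q_1(h_1)$ is linear in $h_1$, so it lies in a fixed bounded set. Choose a finite $\eta$-net of that set. By Proposition 8, for each net point $h^\circ$ and each $k\ge2$, the set $F_k'$ has a point within $o_P(r_n)$ of $v_k^*+r_nh_k^\circ$. Then (13) gives
$$\underline R_n\le\big(x_-+O(\eta)+o_P(1)\big)r_n^2.$$
For small $\eta$, this is at most $xr_n^2$ outside an event of vanishing probability.

Apply Proposition 8 to the two ellipsoids and let $x_\pm\to x$. We obtain
$$\mathbb P(\underline R_n>xr_n^2)\to\exp(-\kappa_1\operatorname{vol}\{Q_1\le x\}).$$
The limit is continuous in $x$. Letting $\eta\downarrow0$ in (12) transfers it to $R(\hat\theta_n)$.

It remains to bound the distance from below, since (a) gives the upper bound. Let $\hat\sigma\ell_{1,\hat v}$ be the unit of $\hat\theta_n$ near $H_1$. By (14) and Proposition 8,
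$$\limsup_n\mathbb P(|\hat v-v_1^*|\le\eta r_n)=O(\eta^d).$$
Since $\rho_1>0$, Proposition 7 bounds $|\hat\sigma|$ below by a positive constant, with probability tending to one.

Every optimal unit is a multiple of some $\ell_{k,v_k^*}$. For $k=1$, the distance from $\ell_{1,\hat v}$ to these multiples is at least a constant times $|\hat v-v_1^*|$. For $k\ge2$ it is bounded away from zero, because the hyperplanes are distinct. Hence $r_n/\operatorname{dist}(\hat\theta_n,\Theta^*)=O_P(1)$. ∎
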